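\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Regret Bound for Distributed Online Classification with Context Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed learners can improve their predictions by sending data to one another at a cost. Tekin and van der Schaar proposed the algorithm CoS for this problem and stated an explicit sublinear bound on its regret. We give a short proof of this bound, with smaller constants. The proof applies one maximal inequality to one classification function in each cell of the context space, and the rest is counting. The description of CoS leaves open how a learner answers when it is called. We supply a rule, the sample mean with a fixed bonus, and leave the rest of CoS unchanged. We also show that the bound is false for the plain greedy rule suggested by the original proof.
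\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of sensors and traffic monitors must label data as it arrives, although the best classifier for an item may belong to another node. Tekin and van der Schaar \cite{tvs} model this as a contextual bandit problem in which some arms are themselves learners. Their algorithm, {\em Classify or Send for Classification} (CoS), cuts the context space into cells and trains, explores or exploits in each cell. Their main theorem \cite[Theorem 1]{tvs} bounds its regret by an explicit expression of order $T^{(2\alpha+d)/(3\alpha+d)}\log T$, where $d$ is the dimension of the context and $\alpha$ is the H\"older exponent of the accuracies.

In this paper we prove that inequality by a more direct route. The sample mean that CoS maximizes is an average of rewards that it has already collected. At the last time an arm is exploited, its past rewards are therefore on average at least those of the best arm. So it is enough that the best arm does not look too bad, and no other estimate has to be accurate. The same reasoning applies inside a called learner.

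The statement needs one addition. The pseudocode in \cite{tvs} specifies whom a learner calls, but not which function the called learner uses. The proof there assumes that it takes the highest sample mean, and we show that the theorem is false under this reading. We prove the theorem when the called learner first subtracts a fixed number from each function's error count. The phases, counters and parameters of CoS are those of \cite{tvs}, and the contexts are arbitrary.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:probform} sets up the problem. Section \ref{sec:cos} contains the algorithm, the proof (Section \ref{sec:analysis}) and the counterexample, which the proof does not use. Section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Two lines of work are relevant: cooperative contextual bandits, and the analysis of sample mean rules.

The closest work is \cite{tvs}. Its framework is developed further in \cite{coop} and applied to data mining in \cite{decent}, and we know of no simpler proof of its theorem. The argument in \cite{tvs} separates suboptimal from near optimal arms by a moving threshold. It then compares each arm with two artificial i.i.d. processes, and bounds the number of poor choices made by a called learner. Table \ref{tab:comparison} compares it with ours.

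Our tools come from the second line. Looking at the last time an arm is played is a standard device. Abbasi-Yadkori, Pacchiano and Phan \cite{balancing} apply it to realized rewards in order to combine bandit algorithms, using a guarantee for the best one only; see also \cite{cutkosky}. Greedy play is analyzed through the running mean of a good arm in \cite{bayati,jedor}. Our answering rule is the inflated sample mean index of Cowan and Katehakis \cite{cowan}, with a constant inflation. What we add is the use of these ideas at both levels of CoS, an accounting of costs that recovers the stated constants, and the counterexample.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{tvs} & This work\\
\hline
Concentration needed in a cell & all arms and functions & one function, one side\\
\hline
Arms split by their gaps & yes & no\\
\hline
Artificial reward processes & two per arm & none\\
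\hline
Bound on the number of poor answers & needed & not needed\\
\hline
\end{tabular}
\caption{Comparison with the original analysis}
\label{tab:comparison}
\end{table}

\section{Problem Formulation}\label{sec:probform}

There are $M$ learners, and learner $j$ owns a set ${\cal F}_j$ of at most $F_{\max}$ classification functions. Fix a learner $i$. Its set of arms ${\cal K}_i$ consists of its own functions and the other $M-1$ learners, and arm $k$ costs $d_k\in[0,1]$. To each arm we attach the functions behind it and a weight:
\[
{\cal F}(k)=\{k\},\ w_k=1\quad\text{for } k\in{\cal F}_i,\qquad\quad
{\cal F}(k)={\cal F}_k,\ w_k=F_{\max}+1\quad\text{for a learner } k.
\]
Thus $|{\cal F}(k)|\le w_k$, and $Z_i:=\sum_k w_k=|{\cal F}_i|+(M-1)(F_{\max}+1)$.

In slot $t=1,\dots,T$, data with context $x_t\in[0,1]^d$ arrives at learner $i$. The learner selects an arm $k_t$, and a function $f_t\in{\cal F}(k_t)$ labels the data. The reward $r_t$ is $1-d_{k_t}$ if the label is correct and $-d_{k_t}$ otherwise. Given the past, the context and these choices, the label is correct with probability $\pi_{f_t}(x_t)$. As in \cite{decent}, the true label is passed on to a called learner. The contexts of all learners are arbitrary and may depend on the past.

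\begin{assumption}\label{ass:holder}
There are $L,\alpha>0$ with $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all functions $f$ and contexts $x,x'$, where the norm is Euclidean.
\end{assumption}

\subsection{Optimal Classification with Complete Information}

A learner who knew all the accuracies would obtain, at context $x$, the expected reward
\[
\mu^*(x)=\max_{k\in{\cal K}_i}\ \max_{f\in{\cal F}(k)}\big(\pi_f(x)-d_k\big).
\]

\subsection{The Regret of Learning}

The expected regret of learner $i$ is\footnote{The displayed definition in \cite{tvs} omits the cost of the optimal arm, which would make the regret linear whenever all costs are positive. That cost is included in \cite{coop,decent}.}
\[
R(T)=E\sum_{t=1}^T\big(\mu^*(x_t)-r_t\big).
\]

\section{The uniform context partitioning algorithm}\label{sec:cos}

With natural logarithms, let
\[
z=\frac{2\alpha}{3\alpha+d},\qquad D(t)=t^z\log t,\qquad m_T=T^{1/(3\alpha+d)},\qquad H=T^{z/2}.
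\]
The control functions of \cite[Theorem 1]{tvs} are $D_1=D_3=D$ and $D_2=F_{\max}D$. As in that statement we treat $m_T$ as an integer; rounding is handled in the Appendix. Note that $m_T^\alpha=H$ and $m_T^dT^z=T/H$.

CoS divides $[0,1]^d$ into $m_T^d$ cubic cells of side $1/m_T$. The {\em record} of a cell $P$ and an arm $k$ is the set of past non-training slots with $x_t\in P$ and $k_t=k$. A slot $t$ with $x_t\in P$ is of one of three kinds.
\begin{itemize}
\item {\em Training.} A learner $k$ is called whose training counter for $P$ is at most $F_{\max}D(t)$. This counter includes all earlier training calls from $i$ to $k$ in $P$, as well as $k$'s own arrivals in $P$.
\item {\em Exploration.} An arm is selected whose record in $P$ has at most $D(t)$ slots.
\item {\em Exploitation.} Every record in $P$ has more than $D(t)$ slots, and an arm whose record has the highest average reward is selected.
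\end{itemize}
We use nothing else about CoS, so the order in which training and exploration are carried out does not matter.

{\em Answering rule.} A call states whether it is for training, and training calls may be answered in any way. For each caller and cell, learner $k$ counts the non-training calls $n_f$ that it has answered with $f$, and the errors $s_f$ among them. It answers a non-training call with a function minimizing
\begin{equation}\label{eqn:index}
\frac{s_f-b_k}{n_f},\qquad\text{where } b_k=H/w_k,
\end{equation}
and where the value is $-\infty$ if $n_f=0$. The rule reveals nothing about ${\cal F}_k$ beyond the returned label. We use the same notation for an arm $k\in{\cal F}_i$, where there is only one function to choose.

\subsection{Analysis of the regret of CoS}\label{sec:analysis}

We will show that
\begin{equation}\label{eqn:main}
R(T)\le \big(Ld^{\alpha/2}+6+2Z_i\log T\big)\frac{T}{H}+6Z_im_T^d .
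\end{equation}
Since $R(T)\le 2T$, we may assume $H>3+Z_i\log T$. Then $T>3$, so $w_k\le w_k\log T\le H$ for every arm. We may also assume $\min_k d_k=0$, because a common shift of the costs changes neither the algorithm nor the regret.

Fix a cell $P$. Choose $k^*\in{\cal K}_i$ and $f^*\in{\cal F}(k^*)$ to maximize $\inf_P\pi_f-d_k$, and write the maximum as
\[
v_P=1-q-d_{k^*},\qquad\text{where } q=1-\inf_P\pi_{f^*}.
\]
Some arm is free, so $0\le v_P\le1$ and hence $q\le 1-d_{k^*}$. By Assumption \ref{ass:holder},
\begin{equation}\label{eqn:holder}
\mu^*(x)\le v_P+Ld^{\alpha/2}/H\qquad\text{for } x\in P.
\end{equation}
Put $b=b_{k^*}$ and $\lambda=(\log T)/b\le1$. Below, $n_f$ and $s_f$ are the counts in the record of $(P,k^*)$. Our only probabilistic estimate concerns $f^*$.

\begin{lemma}\label{lemma:one}
The event $G_P$ that $s_{f^*}\le(1+\lambda)q\,n_{f^*}+b$ at all times has probability at least $1-1/T$.
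\end{lemma}
\begin{IEEEproof}
Let $Y=\exp\big(\lambda s_{f^*}-(\lambda+\lambda^2)q\,n_{f^*}\big)$. It starts at $1$ and changes only when $n_{f^*}$ increases, which is decided before the outcome is seen. It is then multiplied by a factor whose conditional mean is at most
\[
\big(1+q(e^\lambda-1)\big)e^{-(\lambda+\lambda^2)q}\le1,
\]
since $e^\lambda-1\le\lambda+\lambda^2$ on $[0,1]$. Ville's inequality \cite{ville} says that a nonnegative supermartingale starting at $1$ ever reaches $c$ with probability at most $1/c$. Take $c=e^{\lambda b}=T$.
\end{IEEEproof}

The next lemma passes this estimate from $f^*$ to the arm $k^*$, and from there to any exploited arm. Define the decreasing function
\[
\rho(t)=a+2Ht^{-z},\qquad\text{where } a=\frac{\log T}{H}\sum_k w_k(1-d_k).
\]
It does not depend on the cell, and $\lambda q\le a$ because $q\le1-d_{k^*}$.

\begin{lemma}\label{lemma:two}
On $G_P$, at the start of any exploitation slot $t$ in $P$, the record of the selected arm has average reward at least $v_P-\rho(t)$.
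\end{lemma}
\begin{IEEEproof}
Just before any $f\in{\cal F}(k^*)$ is used in a non-training slot, we have $s_f\le(1+\lambda)q\,n_f+b$. This is clear if $n_f=0$. Otherwise it holds because the index (\ref{eqn:index}) of $f$ is at most that of $f^*$, which is at most $(1+\lambda)q$. The use adds at most one error, so $s_f\le(1+\lambda)q\,n_f+b+1$ at all times.

Sum this over the at most $w_{k^*}$ functions, and note that $w_{k^*}(b+1)\le2H$. When the record of $k^*$ has $N$ slots, it therefore has at most $(1+\lambda)qN+2H$ errors, and its average reward is at least $v_P-a-2H/N$. At an exploitation slot $t\ge3$ we have $N>D(t)\ge t^z$, and the selected arm has an average at least that of $k^*$. For $t\le2$ the claim is trivial, as $\rho(t)>2$.
\end{IEEEproof}

It remains to add up the slots.

\begin{theorem}\label{theorem:cos}
Let the learners run CoS with the parameters above and answer calls by (\ref{eqn:index}). Then (\ref{eqn:main}) holds. In particular, with $\beta_2=\sum_{t\ge1}t^{-2}$, the bound of \cite[Theorem 1]{tvs} holds:
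\begin{align}
R(T)\le{}& T^{\frac{2\alpha+d}{3\alpha+d}}\left(\frac{2(2Ld^{\alpha/2}+6)}{(2\alpha+d)/(3\alpha+d)}+2^dZ_i\log T\right)
+T^{\frac{\alpha+d}{3\alpha+d}}\,\frac{2^{d+2}(M-1)F_{\max}\beta_2}{2\alpha/(3\alpha+d)}\notag\\
&+T^{\frac{d}{3\alpha+d}}\,2^d\big(2Z_i\beta_2+|{\cal K}_i|\big)+4(M-1)F_{\max}\beta_2.\label{eqn:orig}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $S=\sum_t(v_{P(t)}-r_t)$, where $P(t)$ is the cell of $x_t$. Suppose first that every $G_P$ occurs, and consider the slots in which a given arm $k$ is selected in a given cell $P$.

Let $\tau$ be the last exploitation slot among them, and let $A$ be the record of $(P,k)$ at the start of slot $\tau$. If there is no such slot, let $A=\emptyset$. By Lemma \ref{lemma:two},
\[
\sum_{t\in A}(v_P-r_t)\le\sum_{t\in A}\rho(\tau)\le\sum_{t\in A}\rho(t).
\]
Outside $A$ there remain only $\tau$ itself, at most $D(T)+1$ exploration slots and, if $k$ is a learner, at most $F_{\max}D(T)+1$ training slots. These number at most $w_k(D(T)+2)$, and each has $v_P-r_t\le1+d_k$. Summing over all pairs $(P,k)$ gives
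\[
S\le aT+2H\sum_{t=1}^Tt^{-z}+m_T^d\big(D(T)+2\big)\sum_kw_k(1+d_k).
\]
Now $aT=m_T^dD(T)\sum_kw_k(1-d_k)$, so the costs cancel in the terms containing $D(T)$. Also $\sum_{t\le T}t^{-z}\le3T^{1-z}=3T/H^2$, because $z<2/3$. Hence
\[
S\le 2Z_im_T^dD(T)+4Z_im_T^d+6T/H .
\]

By Lemma \ref{lemma:one}, some $G_P$ fails with probability at most $m_T^d/T$. Since $S\le2T$ always, this adds at most $2m_T^d$ to $E[S]$. By (\ref{eqn:holder}) we have $R(T)\le E[S]+Ld^{\alpha/2}T/H$, and (\ref{eqn:main}) follows from $m_T^dD(T)=(T/H)\log T$. Finally, (\ref{eqn:main}) implies (\ref{eqn:orig}) term by term, since $T/H=T^{(2\alpha+d)/(3\alpha+d)}$, $2\le2^d$ and $6\le2^{d+1}\beta_2$.
\end{IEEEproof}

\begin{remark}
The proof pays for the training slots but never uses their outcomes. With the rule (\ref{eqn:index}), the bound therefore also holds if training is omitted.
\end{remark}

\subsection{Regret of CoS with greedy answers}\label{sec:greedy}

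We now explain why the answering rule had to be specified. Call a rule {\em greedy} if it answers each non-training call at time $t$ with one of the following:
\begin{itemize}
\item a function that it has used at most $D(t)$ times in the cell, or
\item a function of highest sample accuracy over its uses in the cell, an unused function counting as perfect.
\end{itemize}
Training calls may be answered in any way. This covers always taking the empirical best, and also exploring up to $D_1(t)$ first.

\begin{proposition}\label{prop:greedy}
Fix $L$, $\alpha$ and $d>5\alpha$, so that $z<1/4$. For large $T$ there is an instance with $M=F_{\max}=2$ and constant accuracies on which CoS with any greedy rule has $R(T)\ge T^{1-2z^2-o(1)}$. This exceeds the right side of (\ref{eqn:orig}), which is $O(T^{1-z/2}\log T)$.
\end{proposition}
\begin{IEEEproof}
Let $n=\lceil2D(T)\rceil$, $\Delta=1/D(n)=T^{-z^2+o(1)}$ and $B=\lceil3D(n)\rceil+2=o(n)$. Learner 1 has one function $h$, with accuracy $4\Delta$ and cost $\Delta$. Calling learner 2 is free, and its functions $f$ and $g$ have accuracies $4\Delta$ and $\Delta$. The contexts of learner 1 lie in a cell $P$ for $t\le n$ and for $t>T/2$. All other contexts of both learners lie in another cell. Outcomes are independent, and we list those of each function in $P$ in order of use. Consider two events.
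\begin{enumerate}
\item[(a)] The first outcome of $g$ is correct, and the first $B$ outcomes of $f$ and of $h$ are errors.
\item[(b)] At most $3\Delta n/2$ of the first $n$ outcomes of $g$ are correct. Whenever $D(T/2)<N\le T$, more than $3\Delta N$ of the first $N$ outcomes of $h$ are correct.
\end{enumerate}
Event (a) has probability $\Delta(1-4\Delta)^{2B}=\Omega(\Delta)$. By Hoeffding's inequality, a sum of $N$ independent $[0,1]$-valued variables is at distance $y$ or more from its mean with probability at most $2e^{-2y^2/N}$. So, given (a), event (b) fails with probability at most $O(T)\exp(-T^{z-2z^2+o(1)})=o(1)$. Assume that both events occur.

Consider the first $n$ slots. Until $h$ is first correct, its average reward is negative, so it is only explored. Until $f$ is first correct, it looks worse than $g$ once used, so it serves only in training or while it has at most $D(t)$ uses. These occasions number at most $D(n)+1$ for $h$ and $3D(n)+2$ for $f$. By (a), neither function is ever correct in this period. At time $n$ the record of learner 2 in $P$ thus has at least $n-B>D(T)$ slots, and by (b) its average reward is below $2\Delta$.

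Learner 2 is therefore never explored in $P$ again. At every exploitation slot after $T/2$, the average reward of $h$ exceeds $2\Delta$ by (b). So $h$ is selected, and the record of learner 2 never changes. Hence $h$ is used in $T/2-O(D(T))$ slots. Each use of $h$ has conditional expected regret $\Delta$, and no slot has negative conditional expected regret. It follows that $R(T)=\Omega(\Delta^2T)$.
\end{IEEEproof}

The example locates the gap in \cite[Lemma 2]{tvs}. That proof treats almost all of a called learner's past answers as near optimal at the current tolerance. However, each answer met only the looser tolerance in force when it was given. Under (\ref{eqn:index}) the guarantee depends on the length of the record, and not on when it was collected.

\section{Conclusion}\label{sec:conc}

We proved the regret bound for CoS from a one-sided estimate for a single function in each cell, followed by a count at the last exploitation of each arm. The bound holds with smaller constants when called learners add a fixed bonus to their sample means, and it can fail when they answer greedily.

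\appendices
\section{Rounding the slicing parameter}

Let $u=T^{1/(3\alpha+d)}$. For any positive integer $m$ in place of $m_T$, the proof of Theorem \ref{theorem:cos}, with $aT=u^dD(T)\sum_kw_k(1-d_k)$, gives
\[
R(T)\le2Z_i\max(m,u)^d\big(D(T)+3\big)+6T/H+Ld^{\alpha/2}m^{-\alpha}T .
\]
If $\alpha>1$, Assumption \ref{ass:holder} makes all accuracies constant, and the last term can be dropped.

{\em Rounding down.} If $m=\lfloor u\rfloor\ge u/2$, the last term is at most $2Ld^{\alpha/2}T/H$ for $\alpha\le1$. So (\ref{eqn:orig}) holds for every $\alpha$.

{\em Rounding up.} Let $m=\lceil u\rceil$ and $\alpha\le1$. Inequality (\ref{eqn:orig}) is trivial unless $H>6+Z_i\log T$, and then $u\ge H>6$. For $d\ge2$ we get $2m^d\le2(7/6)^du^d\le2^du^d$, which suffices because $3\le2\beta_2$. For $d=1$ we have $H^4\le T$, and rounding adds at most
\[
2Z_i\big(D(T)+3\big)\le2H^3+6H\le3T/H.
\]
Since $6+3\le12$, (\ref{eqn:orig}) holds again.

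In the degenerate case $\alpha>1$, rounding up gives (\ref{eqn:orig}) with $2^{d+1}$ in place of $2^d$, and some such loss is unavoidable. Take $M=d=1$ and $\alpha=T$, with contexts alternating between the two cells. Let one function have accuracy $1$ and cost $0$, and let two have accuracy $0$ and cost $1$. Exploration then costs $(8+o(1))T^{2/3}\log T$, while the right side of (\ref{eqn:orig}) is $(6+o(1))T^{2/3}\log T$.

\begin{thebibliography}{9}
\bibitem{tvs} C. Tekin and M. van der Schaar, ``Distributed online big data classification using context information,'' arXiv:1307.0781, 2013.
\bibitem{coop} C. Tekin and M. van der Schaar, ``Distributed online learning via cooperative contextual bandits,'' arXiv:1308.4568, 2013.
\bibitem{decent} C. Tekin and M. van der Schaar, ``Decentralized online big data classification -- a bandit framework,'' arXiv:1308.4565, 2013.
\bibitem{balancing} Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan, ``Regret balancing for bandit and RL model selection,'' arXiv:2006.05491, 2020.
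\bibitem{cutkosky} A. Cutkosky, A. Das, and M. Purohit, ``Upper confidence bounds for combining stochastic bandits,'' arXiv:2012.13115, 2020.
\bibitem{bayati} M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, ``The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms,'' arXiv:2002.10121, 2020.
\bibitem{jedor} M. Jedor, J. Lou\"edec, and V. Perchet, ``Be greedy in multi-armed bandits,'' arXiv:2101.01086, 2021.
\bibitem{cowan} W. Cowan and M. N. Katehakis, ``Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret,'' arXiv:1505.02865, 2015.
\bibitem{ville} J. Ville, {\em \'Etude critique de la notion de collectif}. Paris: Gauthier-Villars, 1939.
\end{thebibliography}

\end{document}
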